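\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\HT}{HT}
\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\va}{\mathbf{a}}

\begin{document}
\title{Pure Pan-privacy Can Need Exponentially More\\ Memory Than the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose an online algorithm reads a stream of updates, $n$ bits in all, and estimates a statistic of it. The algorithm is \emph{pan-private} if it stays differentially private when an intruder sees its memory once. Without this requirement, $n$ bits of memory suffice for every statistic. With it, the stream cannot be stored, and Mir, Muthukrishnan, Nikolov and Wright asked whether a large memory can buy accuracy.

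We show that it can, and that the memory needed may be exponentially larger than the whole input. We construct a polynomial-time statistic of the frequency vector, with sensitivity one and maximum magnitude $\Theta(n^{1/6})$. For fixed $\eps$, under pure $\eps$-pan-privacy for single updates, it can be estimated with error $O(1)$ using $2^{O(n^{1/3})}$ bits. Yet every such algorithm whose error beats that of the constant answer $0$ needs $2^{\Omega(n^{1/3})}$ bits. The bound is unconditional. Its proof decodes low-degree polynomials from the memory states and then applies isoperimetry in the hypercube.

For approximate, user-level pan-privacy we prove a weaker separation: for any fixed $\gamma>0$, an explicit order-dependent count over $m=n^{\Omega(1)}$ users can be estimated with error $O(\sqrt m)$, but error below $m$ needs $\Omega(n^{2-\gamma})$ bits, even with $\eps=1$ and $\delta=1/(50m)$.
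\end{abstract}

\section{Introduction}

Suppose IDs $i_1,\dots,i_T$ from a universe $\Uni$ arrive one at a time, and we want a statistic of their frequencies, such as the distinct count or the number of heavy hitters. Let $n=T\lceil\log|\Uni|\rceil$ be the length of the whole stream in bits. In most models of streaming, space complexity ends at $n$: an algorithm with that much memory writes down its input.

\emph{Pan-privacy}, introduced by Dwork, Naor, Pitassi, Rothblum and Yekhanin~\cite{DNPRY}, removes this option. It asks that differential privacy hold even if the memory is seized at an unannounced moment. Mir, Muthukrishnan, Nikolov and Wright~\cite{MMNW} asked what role the size of the memory then plays. Could a large memory hold a private encoding of the data that gives more accurate answers? Their evidence pointed the other way. Their lower bounds hold for unbounded memory, and their main algorithms are small sketches. This leaves two basic questions.
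\begin{itemize}
\item Can an accurate pan-private algorithm need more memory than it would take to store the entire stream?
\item If so, is some polynomial in $n$ always enough?
\end{itemize}

Later work on pan-privacy has largely studied accuracy and sample complexity~\cite{AJM,CU}. The closest space lower bounds concern privacy of the output. Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ} separate private from non-private space under a cryptographic assumption. Epasto, Lyu and Manurangsi~\cite{ELM} do so unconditionally, with a bound of nearly $T^{1/3}$ bits for a promise version of distinct counting under continual release. These bounds are smaller than the input. We know of no earlier lower bound for pan-private algorithms that exceeds $n$.

\paragraph{Our Contributions}
We answer the first question positively. For pure privacy, we answer the second negatively.
\begin{itemize}
\item \emph{Heavy Triples.} We define a polynomial-time statistic $\HT$ that depends only on three heavy hitters and their frequencies. It has sensitivity one, and $|\HT|\le T/3000$, where $T=\Theta(n^{1/6})$. For fixed $\eps$, we give an algorithm that is $\eps$-pan-private for single updates, uses $2^{O(n^{1/3})}$ bits, and has error $O(1)$, as the Laplace mechanism does. We then show that any such algorithm with error below $T/3000$ needs $2^{\Omega(n^{1/3})}$ bits (Corollary~\ref{cor:main}). The lower bound persists for privacy parameters as large as a small constant times $n^{1/6}$.

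\item \emph{Character Sums.} The exponential bound needs $\delta=0$ or exponentially small $\delta$. For the usual range of $\delta$ we consider a sum of Legendre symbols modulo a prime $P$, with one term for each of $m$ users, so that $n=\Theta(m\log P)$. It can be estimated with error $O(\sqrt m)$ under user-level pan-privacy. For $P\ge(20m)^{16}$, any $(1,1/(50m))$-pan-private algorithm with error below $m$ needs $\Omega(\log^2P/\log m)$ bits, which can be made nearly quadratic in $n$ (Theorem~\ref{thm:cs}).
\end{itemize}

Here is the idea behind the first result. One heavy hitter names $2k$ linear measurements of a multivariate polynomial. A second names a monomial. A third names a combination of the measurements and asks for its value on the monomial. Given enough memory, we measure a uniformly random polynomial, add the monomial to it, and measure again. This reveals only $O(k)$ bits, but the polynomial has exponentially many coefficients. We show that nothing much smaller works. A state that reveals far fewer than $k^2$ bits and can answer the last request must encode a polynomial. Adding a monomial moves this polynomial along an edge of a hypercube of exponential dimension. Privacy hides the direction of the edge, so the encoded polynomials span a subgraph of exponential degree. Such a subgraph has doubly exponentially many vertices.

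Some comments are in order. (1) The lower bounds use privacy of the state only, and allow arbitrary computation between updates. (2) For $\HT$, neighboring streams differ in one update, as in~\cite{AJM,CU}. Our algorithm for $\HT$ does not meet the stronger user-level notions of~\cite{DNPRY,MMNW}. (3) Both statistics are built for the separation, and we claim nothing new about distinct counts. (4) Restarting a captured state on many continuations is the method of~\cite{MMNW}. They use it to decode the input, whereas we decode the algorithm's own randomness. Our decoding combines the graph test of Samorodnitsky and Trevisan~\cite{ST}, as analyzed by H{\aa}stad and Wigderson~\cite{HW}, with the line-point low-degree test~\cite{AS,HKSS}. The hypercube step follows the lower bound for linear two-query locally decodable codes~\cite{GKST}.

\paragraph{Map.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ht} proves the bounds for heavy triples, and Section~\ref{sec:cs} those for character sums. Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:end} lists open problems.

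\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}
A \emph{stream} is a sequence $S=(i_1,\dots,i_T)$ of IDs, with $T$ known in advance. Its \emph{frequency vector} $\va$ counts the occurrences of each ID. Except in Section~\ref{sec:cs}, two streams are \emph{neighbors} if they differ in one position. Logarithms are to base $2$.

An \emph{online algorithm} starts in a random state, applies a randomized transition for each update, and finally applies a randomized output map. Transitions are atomic and may depend on the time. The algorithm \emph{uses $s$ bits} if it has at most $2^s$ possible states at each time. It \emph{has error} at most (or below) $E$ if, on every stream, its output is at distance at most (or below) $E$ from the statistic with probability at least $2/3$.

\subsection{Differential Privacy}
A randomized map $f$ is $(\eps,\delta)$-\emph{differentially private} if
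\[\Pr[f(S)\in Y]\le e^\eps\Pr[f(S')\in Y]+\delta\]
for all neighbors $S,S'$ and all events $Y$. We omit $\delta$ when it is $0$, and call this case \emph{pure}. We use the following standard facts~\cite{DMNS,DR}. Privacy is preserved by post-processing and by input-independent mixtures, and the parameters add under composition. If a real function changes by at most $\Delta$ between neighbors (it has \emph{sensitivity} $\Delta$), then adding $\Lap(\Delta/\eps)$ noise makes it $\eps$-private. Finally, \emph{group privacy} says that for any two streams of length $T$,
\begin{equation}\label{eq:group}
\Pr[f(S)\in Y]\le e^{\eps T}\Pr[f(S')\in Y]+Te^{\eps T}\delta .
\end{equation}
\emph{Geometric noise} with parameter $\eps$ takes each value $j\in\mathbb Z$ with probability proportional to $e^{-\eps|j|}$.

\subsection{Pan-privacy}
\begin{defn}
An online algorithm is $(\eps,\delta)$-\emph{pan-private} if, for every $t$, the pair formed by its state at time $t$ and its final output is $(\eps,\delta)$-differentially private. It is $(\eps,\delta)$-\emph{state-private} if this holds for the state alone.
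\end{defn}
Our algorithms for $\HT$ and for character sums are pan-private. Our lower bounds assume only state privacy.

\section{Heavy Triples}\label{sec:ht}

Throughout this section $C$ is a sufficiently large absolute constant, $k\ge C$ and $v\ge Ck^2$ are integers, and $T$ is a positive multiple of $6000$.

\subsection{The Statistic}
Let $\F$ be the field with $2^v$ elements. Let $\Code$ be the space of polynomials over $\F$ in $v$ variables of total degree at most $v$, so that $\log|\Code|\le v4^v$. Let $\mathcal P$ be the space of univariate polynomials of degree at most $v$. For $y\in\F_2^v$, let $e_y\in\Code$ be the product of the variables indexed by the ones of $y$.

A \emph{line} is a map $\ell(t)=a+tb$ from $\F$ to $\F^v$ with $b\ne0$. A \emph{probe} is a pair $q=(\ell,\lambda)$, where $\ell$ is a line and $\lambda:\mathcal P\to\F_2$ is $\F_2$-linear. It takes $\Theta(v^2)$ bits to write down, and it defines the linear functional $q(c)=\lambda(c\circ\ell)$ on $\Code$. The universe has three kinds of IDs:
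\begin{itemize}
\item a \emph{system} $(A,\tau)$, where $\tau\in\F_2^v$ and $A$ is a list of $2k$ probes, viewed as a linear map $\Code\to\F_2^{2k}$;
\item a \emph{shift} $y\in\F_2^v$;
\item a \emph{query} $(q,\xi,\sigma)$, where $q$ is a probe, $\xi\in\F_2^{2k}$ and $\sigma\in\F_2^v$.
\end{itemize}
Thus $n=\Theta(Tkv^2)$. We call $\tau,y,\sigma$ the \emph{tags}. They will let us handle every arrival order. A triple with one ID of each kind is \emph{valid} if $\tau+y+\sigma=0$ and $q(c)=\xi\cdot A(c)$ for all $c\in\Code$. Its \emph{value} $g$ is $(-1)^{q(e_y)}$ if it is valid, and $0$ otherwise.

\begin{problem}
Let $M_1,M_2,M_3$ be the largest frequencies of IDs of the three kinds, and define the \emph{margin}
\[M=\max\{0,\ \min(M_1,M_2,M_3)-T/3+T/3000\}.\]
Estimate $\HT(\va)=M\cdot g$, where $g$ is the value of the triple of most frequent IDs. If $M=0$, then $\HT(\va)=0$.
\end{problem}

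Clearly $M\le T/3000$. If $M>0$, the three most frequent IDs, which we call \emph{heavy}, account for all but fewer than $T/1000$ updates. So they are unique, and they are the same in any neighboring stream with positive margin. Since $M$ has sensitivity one, so does $\HT$.

The statistic is computable in time $\poly(n)$. The only issue is validity. Each probe is a linear function of the values of $c$ at $v+1$ points of its line. So it suffices to test $q(c)=\xi\cdot A(c)$ on an $\F_2$-basis of the restriction of $\Code$ to a set of at most $(2k+1)(v+1)$ points. We get an $\F$-basis of this restriction by starting from the constant function and, $v$ times, adjoining all products with a variable and running Gaussian elimination.

\subsection{Upper Bound}

\begin{theorem}\label{thm:up}
If $0<\eps\le1$ and $T\ge Ck/\eps^3$, then there is an $\eps$-pan-private algorithm for $\HT$ that has error $O(1/\eps)$ and uses $2^{O(v)}\poly(T)$ bits.
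\end{theorem}

We first compute $g$ from one copy of each ID while revealing few bits. We then show how to feed the heavy IDs to this computation privately.

\paragraph{The register.}
A \emph{register} consists of an element $w$ of a finite set $\Omega$, initially uniform, and a string of $L$ bits, initially zero. An \emph{operation} may write functions of $w$ into the string, and may apply a permutation of $\Omega$ to $w$. Operations keep $w$ uniform. Whenever $w$ is uniform, the law of the register is pointwise at most $2^LU$, where $U$ is the uniform law on $\Omega\times\{0,1\}^L$.

\begin{lemma}\label{lem:reg}
Fix an order of the three kinds and $0<\beta\le1/2$. There is a register with $L=O(k\log(1/\beta))$ and $\log|\Omega|\le2^{O(v)}\log(1/\beta)$, and an operation $K_i$ for each ID $i$, with the following property. After the operations of any triple are applied in the given order, its value can be read from the register with probability at least $1-\beta$.
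\end{lemma}
\begin{proof}
The element $w$ consists of a payload and $\lceil\log(1/\beta)\rceil$ pairs $(c_a,r_a)\in\Code\times\F_2^v$. All writes go to separate positions. For each $a$, every ID writes the inner product of its tag with $r_a$, the system writes $A(c_a)$, and the query writes $q(c_a)$. The query also writes $\xi$. We can then test whether $r_a\cdot(\tau+y+\sigma)=0$ and $q(c_a)=\xi\cdot A(c_a)$. A valid triple passes all tests, and an invalid one does so with probability at most $\beta$. It remains to find $q(e_y)=\xi\cdot A(e_y)$ for a valid triple.

Suppose the shift comes second. The payload is a polynomial $c\in\Code$, and the shift replaces it by $c+e_y$. The system and the query write the results of applying $A$ and $q$ to the current payload. Together with $\xi$, these give $q(c)+q(c+e_y)=q(e_y)$.

Otherwise the second ID carries a linear map $\Lambda$, equal to $A$ or $q$, and it suffices to find $\Lambda(e_y)$. The payload is a table $W$ indexed by $\F_2^v$, with entries in the codomain of $\Lambda$. Let $t_1,t_2,t_3$ be the tags in order of arrival. The first ID writes $W(t_1)$. For every $t$, the second ID adds to $W(t)$ the vector $\Lambda(e_t)$ if the shift is first, or $\Lambda(e_{t+t_2})$ if the shift is last. It then moves each entry from position $t$ to position $t+t_2$. The third ID writes $W(t_3)$. As $t_3=t_1+t_2$, the two written entries differ by $\Lambda(e_y)$.
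\end{proof}

\paragraph{The trigger.}
The next procedure reads at most $T$ symbols, each an ID or a blank. It has parameters $\eps_0,\beta\in(0,1)$ and positive integers $H,B$.
\begin{itemize}
\item Draw a pairwise independent hash function $h:\Uni\to[H]$. Initialize $H$ counters with independent geometric noises $\eta_b$ of parameter $\eps_0$. Toss a coin with heads probability $\beta$.
\item If the coin is heads or some $\eta_b\ge B$, then \emph{misfire}: redraw the register from $U$, and erase $h$ and the counters.
\item When ID $i$ arrives and the counters are still present, increment counter $h(i)$. If it reaches $B$, then \emph{fire} $i$: apply $K_i$ to the register, and erase $h$ and the counters.
\end{itemize}
Nothing records when or why the counters were erased. The erasure is essential, since it lets us average over hash collisions. The proof below combines the noise-shifting argument for noisy thresholds~\cite{DR} with the removal of $\delta$ by mixing in a uniform output, as in~\cite{BV}.

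\begin{lemma}\label{lem:trig}
Suppose the register starts with an input-independent law $Q$ under which $w$ is uniform, and
\[\kappa:=(T+1)^2/H+e^{-\eps_0(B-1)}\le\eps_0\beta2^{-L}.\]
Then the joint state of the trigger and the register is $2\eps_0$-differentially private at every time.
\end{lemma}
\begin{proof}
Let $S,S'$ be the sequences read so far. Suppose they differ in one position, which holds $i_0$ in $S$ and $i_1$ in $S'$.

Consider a state with register $x$, hash function $h$ and counters $n_b$, all below $B$. Let $N_b$ be the number of updates hashed to $b$. Counters only increase, so this state has probability
\[(1-\beta)\,Q(x)\Pr[h]\prod_b\Pr[\eta_b=n_b-N_b].\]
At most two of the $N_b$ change, each by one. So the probability changes by a factor of at most $e^{2\eps_0}$.

On states without counters, the law is
\begin{equation}\label{eq:fired}
\beta'U+(1-\beta)\sum_ip_i\,QK_i .
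\end{equation}
Here $\beta'\ge\beta$ is the misfire probability, which does not depend on the input, $QK_i$ is the law after operation $K_i$, and $p_i$ is the probability, given tails, that $i$ has fired on $S$. Define $p_i'$ likewise for $S'$.

Call $(h,\eta)$ \emph{bad} if $h$ has a collision among the IDs of $S$ and $S'$, or if $i_0$ is an ID and $\eta_{h(i_0)}=B-1$. This has probability at most $\kappa$. Suppose $(h,\eta)$ is not bad and $i$ fires on $S$. Modify $\eta$ by adding one at $h(i)$ if $i=i_0$, and by subtracting one at $h(i_1)$ if $i_1$ is an ID other than $i$. Run the trigger on $S'$ with the modified noise. There is no misfire. Until either run fires, the counter of $i$ is at least what it was on $S$, and every other counter is at most what it was. Hence $i$ fires on $S'$ too. For fixed $h$ and $i$, the modification is a translation of $\ell_1$-length at most two. Therefore $p_i\le e^{2\eps_0}p_i'+\kappa_i$, where $\sum_i\kappa_i\le\kappa$.

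Since $QK_i\le2^LU$, the terms $\kappa_i$ contribute at most $\kappa2^LU\le\eps_0\beta'U$ to~\eqref{eq:fired}. As $1+\eps_0\le e^{2\eps_0}$, the law~\eqref{eq:fired} is at most $e^{2\eps_0}$ times its counterpart for $S'$.
\end{proof}

\paragraph{The algorithm.}
Cut the stream into $12$ equal intervals. A \emph{schedule} assigns the three kinds to three distinct intervals, so there are $1320$ schedules. The \emph{machine} for a schedule keeps a register for the resulting order of kinds. In each of its three intervals it runs a fresh trigger, treating IDs not of the assigned kind as blanks. If the counters are still present at the end of the interval, the machine erases everything and stops. A machine that never stops reads a value from its register at the end.

Set $J=\lceil100/\eps\rceil$, $\beta=10^{-6}/J$, $\eps_0=\eps/5280$ and $B=\lceil T/(200J)\rceil$. Let $H$ be the least power of two that is at least $2(T+1)^22^L/(\eps_0\beta)$.
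\begin{itemize}
\item Keep $J$ independent \emph{groups}, each with one machine per schedule. Send each update to a uniformly random group, and send a blank to the others. At the end, each group \emph{votes} for the value read by its first surviving machine, or for $0$ if there is none.
\item Separately, for each kind, hash its IDs pairwise independently into at least $1000T^2$ (and $O(T^2)$) counters, initialized with geometric noise of parameter $\eps/4$. At the end, compute $\hat M$ by the formula for $M$, using the largest counter of each kind.
\item Add $\Lap(4/\eps)$ to the sum of the votes, divide by $J$, and round to the nearest $\hat g\in\{-1,0,1\}$. Output $\hat g\cdot(\hat M+\Lap(2/\eps))$.
\end{itemize}
The use of groups is sample-and-aggregate~\cite{NRS}. It protects the updates that arrive after the intrusion.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We have $\log(JH)=O(k\log(2/\eps)+\log T)$ and $\eps_0T/J=\Omega(\eps^2T)$. The hypothesis gives $\eps^2T\ge\max\{Ck/\eps,\,C^{2/3}T^{1/3}\}$. So, for large $C$, the quantity $\eps_0T/J$ exceeds any fixed multiple of $\log(JH)$. In particular $e^{-\eps_0(B-1)}\le1/H$, and the inequality required by Lemma~\ref{lem:trig} holds.

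\emph{Privacy.} Let two streams differ at position $p$, and let the intrusion be at time $t$. First let $p\le t$, and condition on the assignment of updates to groups. Only one group is affected, and in each of its machines at most one trigger is affected. When that trigger is due to start, the machine has the same law on both streams, and $w$ is uniform given that the machine has not stopped. By Lemma~\ref{lem:trig} and post-processing, each of these machines is $2\eps_0$-private. Together they cost $\eps/2$. The counters for $\hat M$ cost another $\eps/2$. The output is a post-processing of the state at time $t$.

Now let $p>t$. Give each component its own coins at each step, and condition on all coins except the two Laplace variables. The state at time $t$ is the same on both streams. The sum of the votes changes by at most $2$, and $\hat M$ by at most $1$. So the output is $\eps$-private.

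\emph{Accuracy.} With probability at least $0.99$, the counters for $\hat M$ have no collisions, all their noises have magnitude at most $T/100$, and the at most four IDs of frequency at least $T/4$ have noise $O(1/\eps)$. All other counters then stay below $T/3-T/3000$, so $|\hat M-M|=O(1/\eps)$. This settles the case $M=0$. For $M>0$ it remains to show that $\hat g=g$ with probability at least $0.9$.

Each heavy ID occurs at least $T/100$ times in each of at least three intervals, since otherwise its frequency is at most $T/6+T/10$. So some schedule gives each heavy ID such an interval. By Chernoff and union bounds, the following all hold with probability at least $0.98$.
\begin{itemize}
\item Each group receives at most $T/(500J)$ updates that are not heavy. It receives at least $T/(125J)$ copies of each heavy ID in the interval given by that schedule.
\item No trigger misfires or has a collision, and all trigger noises have magnitude at most $T/(400J)$.
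\end{itemize}
Since $\frac1{500}+\frac1{400}<\frac1{200}<\frac1{125}-\frac1{400}$, only heavy IDs fire, and every group has a surviving machine. Firing is independent of the registers. So by Lemma~\ref{lem:reg}, all votes equal $g$ except with further probability $1320J\beta<0.002$. Finally, $\Pr[|\Lap(4/\eps)|\ge J/2]<e^{-12}$.

\emph{Memory.} At time $t$, store each counter clamped to $[t-T,T]$. The lower end rises by one at each step, so the clamped value can be maintained exactly. Clamping is a post-processing of the state and changes no threshold test. It also preserves the sensitivity bound on $\hat M$, and can only move final counts toward their true values. As $J\le T$ and $H\le2^{O(k\log(2/\eps))}\poly(T)$, the memory is $2^{O(v+k\log(2/\eps))}\poly(T)$.

To remove the term $k\log(2/\eps)$ from the exponent, apply Lemma~\ref{lem:reg} with failure probability $10^{-7}$ in place of $\beta$, leaving the triggers' parameter $\beta$ unchanged. Then $L=O(k)$ and $H\le2^{O(k)}\poly(T)$, and the privacy proof is unaffected. On the event of probability $0.98$ above, each vote is wrong with probability at most $1320\cdot10^{-7}$. By Markov's inequality, at most $J/10$ votes are wrong except with probability $0.002$. The sum of the votes is then within $J/5$ of $Jg$, and $\Pr[|\Lap(4/\eps)|\ge0.3J]<0.001$. So $\hat g=g$ still holds with probability at least $0.9$, and the memory is $2^{O(v)}\poly(T)$.
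\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:low}
Suppose $\eps T\le k^2/200$ and $\delta T\le2^{-9k^2}$. Every $(\eps,\delta)$-state-private algorithm for $\HT$ with error below $T/3000$ uses at least $2^{v/2}$ bits.
\end{theorem}

We use the line-point low-degree test in the following form.

\begin{theorem}[{\cite[Theorem 1.5]{HKSS}}]\label{thm:ldt}
There is an absolute constant $\zeta>0$ such that the following holds for every finite field $\F$, dimension $v$, degree $d$, and $1\ge\alpha>\alpha_0>(d/|\F|)^\zeta$. Let $f:\F^v\to\F$, and assign to each affine line a univariate polynomial of degree at most $d$ on it. Suppose that, for a random point and a random line through it, this polynomial agrees with $f$ at the point with probability at least $\alpha$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least an $\alpha-\alpha_0$ fraction of $\F^v$.
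\end{theorem}

\paragraph{Decoding Polynomials}
Let $F$ map probes to $[-1,1]$. For a line $\ell$ and $p\in\mathcal P$, put
\[\hat F_\ell(p)=\E_\lambda F(\ell,\lambda)(-1)^{\lambda(p)}.\]
By Parseval's identity, $\sum_p\hat F_\ell(p)^2\le1$. For $u\in\F^v$, $x\in\F$ and $c\in\Code$, define
\[\nu_F(u,x)=\E_{(\ell,t):\,\ell(t)=u}\ \sum_{p:\,p(t)=x}\hat F_\ell(p)^2,
\qquad \wt_F(c)=\E_u\nu_F(u,c(u)).\]
Then $\sum_x\nu_F(u,x)\le1$ and $0\le\wt_F(c)\le1$. The weight $\wt_F(c)$ is a convex function of $F$, being a nonnegative combination of squares of linear forms. Multiplying $F$ by a character translates its Fourier coefficients, so
\begin{equation}\label{eq:shift}
F'(q)=F(q)(-1)^{q(e_y)}\quad\text{implies}\quad\wt_{F'}(c)=\wt_F(c+e_y).
\end{equation}
Set $\rho=2^{-4k^2}$ and $\theta=\rho^2/32$.

\begin{lemma}\label{lem:list}
At most $2/\theta$ polynomials $c\in\Code$ have $\wt_F(c)\ge\theta$.
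\end{lemma}
\begin{proof}
Suppose $c_1,\dots,c_N$ do, where $N=\lceil2/\theta\rceil$. For each $u$,
\[\sum_a\nu_F(u,c_a(u))\le1+|\{a<b:c_a(u)=c_b(u)\}|.\]
Distinct polynomials agree on at most a $v2^{-v}$ fraction of points. Averaging over $u$ gives $2\le N\theta\le1+\binom N2v2^{-v}$, which is false for $v\ge Ck^2$.
\end{proof}

\begin{lemma}\label{lem:global}
If $\E_u\sum_x\nu_F(u,x)^2\ge\rho$, then $\wt_F(c)\ge2\theta$ for some $c\in\Code$.
\end{lemma}
\begin{proof}
Let $X$ be the set of $u$ with $\max_x\nu_F(u,x)\ge\rho/2$, and for $u\in X$ let $f(u)$ attain the maximum. Since $\E_u\max_x\nu_F(u,x)\ge\rho$,
\begin{equation}\label{eq:plural}
\E_u\mathbf 1[u\in X]\,\nu_F(u,f(u))\ge\rho/2.
\end{equation}
Extend $f$ outside $X$ by independent uniform values. By Hoeffding's inequality, a fixed $c$ agrees with $f$ on more than $2|\F|^{v-1}$ points outside $X$ with probability at most $\exp(-2|\F|^{v-2})<1/|\Code|$. Fix an extension for which this happens for no $c\in\Code$.

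By~\eqref{eq:plural}, $\E_\ell\sum_p\hat F_\ell(p)^2\Pr_t[p(t)=f(\ell(t))]\ge\rho/2$. So if each affine line is assigned the polynomial that agrees best with $f$ on it, the average agreement is at least $\rho/2$. We have $\rho/4>(v2^{-v})^\zeta$ for large $C$. Theorem~\ref{thm:ldt} therefore gives $c\in\Code$ that agrees with $f$ on at least a $\rho/4$ fraction of points. The agreements inside $X$ make up at least a $\rho/4-2^{1-v}\ge\rho/8$ fraction of all points. Hence $\wt_F(c)\ge\rho^2/16$.
\end{proof}

We now define a random \emph{grid} of probes. Choose $u\in\F^v$ uniformly. Independently for each $i\in[k]$, choose a row $R_i=(\ell_i,t_i,\lambda_i)$, consisting of a probe $(\ell_i,\lambda_i)$ and an element $t_i\in\F$, uniformly subject to $\ell_i(t_i)=u$. Independently for each $j\in[k]$, choose a uniform $\F_2$-linear map $\alpha_j:\F\to\F_2$. For a row $R=(\ell,t,\lambda)$ let
\[q(R,\alpha)=\bigl(\ell,\ p\mapsto\lambda(p)+\alpha(p(t))\bigr),\qquad q_{ij}=q(R_i,\alpha_j).\]
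Let $A$ list the $k$ probes $(\ell_i,\lambda_i)$ and then the $k$ probes $(\ell_1,\,p\mapsto\alpha_j(p(t_1)))$. Let $\xi_{ij}$ be the indicator vector of $\{i,k+j\}$. All the lines pass through $u$, so for every $c\in\Code$,
\begin{equation}\label{eq:valid}
q_{ij}(c)=\lambda_i(c\circ\ell_i)+\alpha_j(c(u))=\xi_{ij}\cdot A(c).
\end{equation}
Thus $2k$ bits determine the values of a polynomial on all $k^2$ probes. Functions that encode no polynomial behave on the grid like $k^2$ independent coins. The proof of this follows~\cite{HW}.

\begin{lemma}\label{lem:grid}
For $i,j\in[k]$, let $G_{ij}$ map probes to $[-1,1]$. If $\wt_{G_{ij}}(c)<2\theta$ for all $i,j$ and all $c\in\Code$, then
\[\Pr\Bigl[\frac1{k^2}\sum_{i,j}G_{ij}(q_{ij})\ge\frac16\Bigr]\le2e^{-k^2/144}.\]
\end{lemma}
\begin{proof}
We first show that every nonempty $I\subseteq[k]^2$ satisfies
\begin{equation}\label{eq:moment}
\Bigl|\E\prod_{(i,j)\in I}G_{ij}(q_{ij})\Bigr|\le\rho^{1/4}=2^{-k^2}.
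\end{equation}
Pick $(i,j)\in I$, and write $G=G_{ij}$ and $W(R,\alpha)=G(q(R,\alpha))$. Condition on everything except $R_i$ and $\alpha_j$. The product has the form $W(R_i,\alpha_j)\phi(R_i)\psi(\alpha_j)$ with $|\phi|,|\psi|\le1$. By two applications of Cauchy--Schwarz, the fourth power of its conditional mean is at most
\[\E_{\alpha,\alpha'}\Bigl(\E_RW(R,\alpha)W(R,\alpha')\Bigr)^2.\]
Expanding $G(\ell,\cdot)$ in characters and averaging over $\lambda$ gives
\[\E_RW(R,\alpha)W(R,\alpha')=\sum_x\nu_G(u,x)(-1)^{(\alpha+\alpha')(x)}.\]
By Parseval's identity, the bound equals $\sum_x\nu_G(u,x)^2$. Its average over $u$ is below $\rho$ by Lemma~\ref{lem:global}, and Jensen's inequality gives~\eqref{eq:moment}.

Now let $Y=\prod_{i,j}(1+G_{ij}(q_{ij})/12)$. Expanding and using~\eqref{eq:moment}, we get $\E Y\le1+(13/12)^{k^2}2^{-k^2}\le2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the event in the lemma implies $\ln Y\ge k^2/72-k^2/144$. Markov's inequality finishes the proof.
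\end{proof}

\paragraph{From Decoding to Memory}
We need one standard fact about the hypercube.

\begin{lemma}\label{lem:cube}
The edges of a subgraph of a hypercube with vertex set $V$ can be oriented so that every out-degree is at most $\log|V|$.
\end{lemma}
\begin{proof}
A nonempty subgraph of minimum degree at least $d$ has at least $2^d$ vertices. Indeed, for $d\ge1$, split it along a coordinate on which it is not constant. Both parts have minimum degree at least $d-1$, and induction applies. So we may repeatedly remove a vertex of degree at most $\log|V|$, orienting its remaining edges away from it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Suppose the algorithm uses $s$ bits. Independently draw a grid, uniform $\tau,y\in\F_2^v$, and uniform $i,j\in[k]$. Put $\sigma=\tau+y$. The stream consists of $T/3$ copies of $(A,\tau)$, then $T/3$ copies of $y$, then $T/3$ copies of $(q_{ij},\xi_{ij},\sigma)$. By~\eqref{eq:valid}, $\HT=(-1)^{q_{ij}(e_y)}T/3000$. So the sign of the output has correlation at least $1/3$ with $(-1)^{q_{ij}(e_y)}$.

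Let $Z$ and $Z'$ be the states at times $T/3$ and $2T/3$. Let $Z_0$ and $Z_0'$ be the corresponding states in an independent run on some fixed stream. In~\eqref{eq:group} the factor is at most $e^{k^2/200}$, and the additive term is at most $2^{-9k^2}e^{k^2/200}\le\theta/20$.

\emph{Step 1: the first state often encodes a polynomial.} Let $F_{ij}^{z',\sigma}(q)$ be the expected sign of the output when the algorithm is restarted from state $z'$ at time $2T/3$ on $T/3$ copies of $(q,\xi_{ij},\sigma)$. Define
\[G_{ij}^{z,\tau}(q)=\E_{y,z'}\Bigl[F_{ij}^{z',\tau+y}(q)\,(-1)^{q(e_y)}\Bigr],\]
where $y$ is uniform and $z'$ is reached from $z$ by reading $T/3$ copies of $y$. Given $(Z,\tau)$, the pair $(y,Z')$ is independent of the grid. Hence the \emph{score}
\[\frac1{k^2}\sum_{i,j}G_{ij}^{Z,\tau}(q_{ij})\]
has expectation at least $1/3$. It is at most $1$, so it is at least $1/6$ with probability at least $1/5$.

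Call $(z,\tau)$ \emph{rich} if some polynomial has weight at least $2\theta$ under some $G_{ij}^{z,\tau}$. In that case fix one such polynomial $c(z,\tau)$. The pair $(Z_0,\tau)$ is independent of the grid, so Lemma~\ref{lem:grid} applies to it whenever it is not rich. We now apply~\eqref{eq:group} for each value of the grid and $\tau$, and average. The probability that $(Z,\tau)$ is not rich and the score is at least $1/6$ is at most
\[2e^{k^2/200-k^2/144}+\theta/20\le1/10.\]
So $(Z,\tau)$ is rich with probability at least $1/10$.

\emph{Step 2: the second state encodes the shifted polynomial.} Let $\List(z',\sigma)$ be the set of polynomials that have weight at least $\theta$ under some $F_{ij}^{z',\sigma}$. By Lemma~\ref{lem:list}, it has at most $2k^2/\theta$ elements. Let $(z,\tau)$ be rich, with witness $G_{ij}^{z,\tau}$. Convexity and~\eqref{eq:shift} give
\[2\theta\le\E_{y,z'}\wt_{F_{ij}^{z',\tau+y}}\bigl(c(z,\tau)+e_y\bigr).\]
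Weights are at most $1$, so the weight on the right is at least $\theta$ with probability at least $\theta$. Therefore
\begin{equation}\label{eq:edge}
\Pr\bigl[(Z,\tau)\text{ is rich and }c(Z,\tau)+e_y\in\List(Z',\sigma)\bigr]\ge\theta/10.
\end{equation}

\emph{Step 3: neither state predicts the shift.} Let $V\subseteq\Code$ consist of all the polynomials $c(z,\tau)$ and all members of all lists $\List(z',\sigma)$. Then
\[|V|\le2^{s+v}\cdot3k^2/\theta\le2^{s+v+9k^2}.\]
Join two members of $V$ by an edge labeled $y$ if they differ by $e_y$. The $e_y$ are linearly independent over $\F_2$, so this is a subgraph of a hypercube. Orient it by Lemma~\ref{lem:cube}, and let $D(c)$ be the set of labels of edges leaving $c$.

The event in~\eqref{eq:edge} exhibits an edge labeled $y$, and this edge leaves one of its endpoints. So either $y\in D(c(Z,\tau))$, or $y\in D(c')$ for some $c'\in\List(Z',\sigma)$. The first event has probability at most $2^{-v}\log|V|$, because $y$ is independent of $(Z,\tau)$. For the second, note that $y$ is independent of $(Z_0',\sigma)$. With $Z_0'$ in place of $Z'$, its probability would be at most $(2k^2/\theta)2^{-v}\log|V|$. Applying~\eqref{eq:group} for each value of $(A,\tau,y)$, we conclude that
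\[\frac\theta{10}\le\Bigl(1+\frac{2k^2e^{k^2/200}}\theta\Bigr)2^{-v}\log|V|+\frac\theta{20}.\]
Since $\theta=2^{-8k^2-5}$, this gives $\log|V|\ge2^{v-17k^2}$. Hence $s\ge2^{v-17k^2}-v-9k^2\ge2^{v/2}$.
\end{proof}

\begin{cor}\label{cor:main}
Fix $0<\eps\le1$. For infinitely many $n$ there is a polynomial-time statistic of the frequency vector of $n$-bit streams, with sensitivity one and values in $[-E,E]$ for some $E=\Theta(n^{1/6})$, such that:
\begin{enumerate}
\item some $\eps$-pan-private algorithm has error $O(1)$ and uses $2^{O(n^{1/3})}$ bits;
\item every $\eps'$-pan-private algorithm with error below $E$ uses $2^{\Omega(n^{1/3})}$ bits, for all $\eps'\le c\,n^{1/6}$.
\end{enumerate}
Here $c>0$ and the implied constants depend only on $\eps$.
\end{cor}
\begin{proof}
Take $v=\lceil Ck^2\rceil$, and let $T$ be the least multiple of $6000$ that is at least $Ck/\eps^3$. Then $n=\Theta(k^6)$. Apply Theorems~\ref{thm:up} and~\ref{thm:low}, the latter for all $\eps'\le k^2/(200T)$.
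\end{proof}

\section{Character Sums}\label{sec:cs}

When $\delta$ is inverse polynomial, an algorithm can afford to store a very frequent ID outright, so we need a different problem. In this section each of $m\ge2$ users contributes three consecutive updates, and two streams are neighbors if they differ only in the values of one user. Let $P\ge(20m)^{16}$ be prime. Let $\chi:\F_P\to\{-1,1\}$ be the Legendre symbol, modified so that $\chi(0)=1$.

\begin{problem}
For $u=1,\dots,m$ in turn, the updates $(u,x_u)$, $(u,y_u)$, $(u,x_u')$ arrive, with values in $\F_P$. Estimate
\[\CS=\sum_u\mathbf 1[x_u=x_u']\,\chi(x_u+y_u).\]
\end{problem}

\begin{theorem}\label{thm:cs}
For $0<\eps\le1$, there is an $\eps$-pan-private algorithm for $\CS$ that has error $O(\sqrt m/\eps+1/\eps^2)$ and uses $P+m$ bits. Every $(1,1/(50m))$-state-private algorithm for $\CS$ with error below $m$ uses $\Omega(\log^2P/\log m)$ bits.
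\end{theorem}

The input has $n=\Theta(m\log P)$ bits. Taking $\log P=\Theta(m^a)$ for a large constant $a$ gives a lower bound of $\Omega(n^{2-\gamma})$ for any fixed $\gamma>0$, with $m=n^{\Omega(1)}$.

The lower bound is modeled on the matrix-norm proof~\cite{BRW} of the lower bound for two-query locally decodable codes~\cite{KW}. We have only $P$ messages to work with, and we compensate by taking a tensor power. We use Weil's bound~\cite[Theorem 5.41]{LN}: for a monic polynomial of degree $d$ over $\F_P$ that is not a square, the Legendre symbols of its values have a sum of magnitude at most $(d-1)\sqrt P$.

\begin{proof}
\emph{Upper bound.} Let $\alpha=\eps/6$. On the value $x_u$, draw a table $W\in\{-1,1\}^{\F_P}$ with independent entries, where $W(x_u)$ has mean $\alpha$ and the others have mean $0$. On $y_u$, multiply each $W(x)$ by $\chi(x+y_u)$. On $x_u'$, keep $b_u=W(x_u')$ and erase the table. Output $(\sum_ub_u+\Lap(4/\eps))/\alpha$. This is unbiased and has variance $O(m/\eps^2+1/\eps^4)$.

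The parts of the state belonging to different users are independent. Each has density in $[1-\alpha,1+\alpha]$ with respect to the uniform law, so the state is $\eps/2$-private. Given the state, one user affects the sum by at most $2$, so the output costs another $\eps/2$.

\emph{Lower bound.} Let $\mathcal D_\pm$ be uniform on the triples $(x,y,x)$ with $\chi(x+y)=\pm1$. The expected sign of the output is at least $1/3$ if all users are drawn from $\mathcal D_+$, and at most $-1/3$ if all are drawn from $\mathcal D_-$. By a hybrid argument, we can fix the values of all users but one so that switching this user from $\mathcal D_-$ to $\mathcal D_+$ raises the expected sign by at least $2/(3m)$. If this user holds $(x,y,x)$ with $x,y$ uniform, the sign then has correlation at least $1/(3m)-1/P\ge1/(4m)$ with $\chi(x+y)$.

Let $\pi_x$ be the law of the state after this user's first update, and $K_y$ the transition matrix of the second. Let $F_x(z')$ be the expected sign when we continue from state $z'$ with third value $x$. Put $\mu=\pi_0$, $\mu'=\mu K_0$, and
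\[\phi_x(z)=\min\Bigl\{1,\frac{\pi_x(z)}{e\mu(z)}\Bigr\},\qquad
J_y(z,z')=\mu(z)K_y(z,z')\min\Bigl\{1,\frac{e\mu'(z')}{(\mu K_y)(z')}\Bigr\},\]
where a minimum with a zero denominator is $1$. Let $\delta=1/(50m)$. By privacy, replacing $\pi_x$ by $e\mu\phi_x$ removes mass at most $\delta$, and so does replacing $\mu(z)K_y(z,z')$ by $J_y(z,z')$. Hence
\begin{equation}\label{eq:corr}
\E_y\sum_{z,z'}J_y(z,z')\E_x\bigl[\chi(x+y)\phi_x(z)F_x(z')\bigr]\ge\frac1e\Bigl(\frac1{4m}-\delta\Bigr)-\delta\ge\eta:=\frac1{20m}.
\end{equation}
The row sums of $J_y$ are at most $\mu$, and its column sums are at most $e\mu'$. Define $\Pi_y(z,z')=J_y(z,z')/\sqrt{e\mu(z)\mu'(z')}$ on the supports of $\mu$ and $\mu'$. By Cauchy--Schwarz, $\Pi_y$ has operator norm at most $1$. It has at most $2^s$ rows, where $s$ is the memory.

Let $r$ be the largest even integer not exceeding $\log P/(8\log(20m))$, so $r\ge2$. For $\mathbf x\in\F_P^r$ define
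\[N_{\mathbf x}=\E_y\Bigl[\prod_{a=1}^r\chi(x_a+y)\ \Pi_y\Bigr].\]
Each $J_y$ has total mass at most $1$. So by Jensen's inequality, raising the inner expectation in~\eqref{eq:corr} to the power $r$ gives a total of at least $\eta^r$. Expanding that power,
\[\eta^r\le\sqrt e\,\E_{\mathbf x}\sum_{z,z'}\Bigl(\sqrt{\mu(z)}\prod_a\phi_{x_a}(z)\Bigr)N_{\mathbf x}(z,z')\Bigl(\sqrt{\mu'(z')}\prod_aF_{x_a}(z')\Bigr)\le2\E_{\mathbf x}\|N_{\mathbf x}\|.\]
Next we expand the trace of $(N_{\mathbf x}N_{\mathbf x}^{\top})^r$. Each product $\Pi_{y_1}\Pi_{y_2}^\top\cdots\Pi_{y_{2r}}^\top$ has trace at most $2^s$ in magnitude, and the $x_a$ are independent. Thus
\[(\eta^r/2)^{2r}\le\E_{\mathbf x}\tr(N_{\mathbf x}N_{\mathbf x}^{\top})^r\le2^s\E_{y_1,\dots,y_{2r}}\Bigl(\E_x\prod_{j=1}^{2r}\chi(x+y_j)\Bigr)^r.\]
The $y_j$ can be split into equal pairs with probability at most $(2r/P)^r$. Otherwise $\prod_j(x+y_j)$ is not a square. Weil's bound, with a correction for at most $2r$ roots, then bounds the inner expectation by $4r/\sqrt P$ in magnitude. So the right side is at most $2^{s+1}(4r/\sqrt P)^r$. Taking logarithms,
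\[s+1\ge r\Bigl(\tfrac12\log P-2r\log(20m)-\log(16r)\Bigr)\ge r\Bigl(\tfrac14\log P-\log(16r)\Bigr),\]
which gives $s=\Omega(\log^2P/\log m)$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Where Memory Stops Helping}
Under state privacy, no lower bound can be more than singly exponential.

\begin{lemma}
Every $(\eps,\delta)$-state-private algorithm on $n$-bit streams with $b$-bit outputs can be replaced by one with the same output distributions and the same state privacy that uses at most $b2^n$ bits.
\end{lemma}
\begin{proof}
Draw all the coins in advance, and store only the table that maps each possible remainder of the stream to the resulting output. An update restricts the table. The table at time $t$ is a function of the original state at time $t$ and of the coins for later steps. It is therefore a post-processing of that state.
\end{proof}

\subsection{Random Oracles}
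Theorem~\ref{thm:low} also holds if the algorithm has free access to a read-only random string that the intruder sees along with the state. To prove this, include the string in $Z$ and $Z'$, and give the independent run its own string. Steps 1 and 2 are unchanged. In Step 3, build and orient the graph separately for each value of the string. Each graph obeys the same bound on $|V|$, so the two probability estimates still hold. The memory is therefore not merely the cost of storing hash functions.

\section{Concluding Remarks}\label{sec:end}
The question of~\cite{MMNW} was whether memory can improve the accuracy of pan-private algorithms. Under pure privacy for single updates, it can make the difference between trivial error and constant error, and the memory required can be exponential in a power of the input length. Since memory is polynomially bounded by worst-case running time, this also gives an unconditional exponential time lower bound for a statistic that the Laplace mechanism handles in polynomial time.

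We leave three problems open. The first is whether superpolynomial memory can be needed for a polynomial gain in accuracy when $\delta$ is inverse polynomial. Our bound in that range is only nearly quadratic, although the only accurate algorithm we know for $\CS$ uses about $P$ bits. The second is whether $2^{\Omega(n^{1/3})}$ can be raised to $2^{\Omega(n)}$. The third is whether any commonly used statistic needs more memory than its input.

\end{document}
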